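# Minimum-time velocity planning with jerk bounds on two axes is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an assigned path, minimum-time velocity planning under velocity and acceleration bounds has a hidden convexity and admits very fast algorithms. We show that jerk bounds destroy this tractability. Fix any positive rational bounds on the velocity, acceleration and jerk of each of two Cartesian axes. It is then NP-hard to decide whether a planar cubic spline can be traveled from rest to rest within a given time. The result holds in continuous time and involves no obstacles and no choice of route. The speed profiles that meet a deadline may form exponentially many connected components. Under the Exponential Time Hypothesis, the cost of computing the minimum time with relative error $\varepsilon$ must grow at least as a power of $1/\varepsilon$. The hard paths have exponentially small features, so approximation schemes that are polynomial in $1/\varepsilon$ are not excluded.

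*Keywords:* Motion planning, Minimum-time problems, Jerk constraints, Hidden convexity, Computational complexity

## 1. Introduction

The motion of a vehicle, a manipulator or a machine tool is usually planned in two stages. A geometric path is chosen first, and a timing law on it second. Much of the appeal of this decomposition is that the second stage is easy. For a wheeled vehicle with bounded velocity and bounded longitudinal and normal accelerations, Consolini, Locatelli, Minari and Piazzi [1] showed that the discretized problem has an exact convex relaxation. They also showed that its solution is the component-wise maximum of the feasible set and can be found in linear time. Convex formulations and fast sweeps are likewise available when the bounds are imposed axis by axis [2–4].

Smooth motion also requires a bound on the jerk, and here no comparable algorithm is known. Constantinescu and Croft [5] use nonlinear programming. Pham and Pham [6] study the structure of optimal profiles under third-order constraints. Sequential convex methods are given in [7,8], with local guarantees. For a single bound on the longitudinal jerk, Consolini and Locatelli [9] propose a convex relaxation, prove it exact under some assumptions, and conjecture that it is always exact. A recent preprint [10] treats several jerk constraints at once and certifies computed solutions a posteriori through the dual of a relaxation of this kind.

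These works leave a basic question open. Is there an efficient global algorithm that has not yet been found, or is the problem intractable? We prove that it is intractable as soon as the jerk is bounded separately on two axes. The bounds are constant along the path and may be fixed in advance. Only the path and the deadline belong to the input.

The earlier hardness results that we know, such as [11–13], involve the choice of a route among obstacles or in a graph. Here the only unknown is the speed along one curve. Our reduction ends in a device that goes back to Sahni [14]: a convex quadratic is maximized over a cube cut by a hyperplane. The new part is to produce this problem from the jerk constraints of a spline. We build a piece of path that can be timed in two equally good ways. It passes a weighted record of the choice to the next piece through the speed alone.

*Paper organization:* Section 2 states the problem. Section 3 builds the basic piece of path. Section 4 gives the reduction and the main results (Theorems 1–3). Examples and conclusions follow in Sections 5 and 6. Proofs are collected in Section 7.

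*Notation:* Primes denote derivatives with respect to the path parameter $s$, and dots denote time derivatives. $C^{k,1}$ is the class of functions with Lipschitz $k$th derivative. Relations involving highest derivatives hold almost everywhere. The letter $C$ stands for positive absolute constants.

## 2. Motivation and problem formulation

Let $q=(x,y):[s_0,s_f]\to\mathbb R^2$ be a $C^2$ cubic spline with rational knots and coefficients, and with $q'\ne0$. The two coordinates may be the axes of a machine tool, two joints of a robot, or the longitudinal and lateral positions of a vehicle on a straight road. Fix positive rational bounds $\alpha_k,\beta_k$, $k=1,2,3$. For $k=1,2$ the value $+\infty$ is allowed.

**Problem 1** (*Minimum-Time Problem with Jerk Bounds*). Minimize $T$ over the nondecreasing surjections $s:[0,T]\to[s_0,s_f]$ such that $(X,Y)=q\circ s$ is of class $C^{2,1}$, has zero velocity and acceleration at $t=0$ and $t=T$, and satisfies

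$$|X^{(k)}(t)|\le\alpha_k,\qquad |Y^{(k)}(t)|\le\beta_k,\qquad k=1,2,3. \tag{1}$$

We write $T^*(q)$ for the infimum. It depends on the curve, but not on its parametrization. The *unit problem* is the case $\alpha_3=\beta_3=1$ with no other bounds. We work with the unit problem until Section 7.4, where the general case follows by scaling.

As in [1,2], the speed is regarded as a function of position. Put $w(s)=\dot s^2=1+\omega(s)$. Where $w>0$,

$$\dddot X=\sqrt w\,\Big(x'''w+\tfrac32x''\omega'+\tfrac12x'\omega''\Big), \tag{2}$$

and likewise for $Y$. We call $\omega\equiv0$ the *reference motion*.

Suppose that on some interval a coordinate has third derivative $1$ and first derivative $p>0$. By (2), the upper jerk bound for that coordinate reads

$$L\omega\le 2g(\omega),\qquad L\omega:=p\omega''+3p'\omega'+3\omega, \tag{3}$$

where

$$g(\omega):=(1+\omega)^{-1/2}-1+\tfrac12\omega=\tfrac38\omega^2+O(\omega^3)$$

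is nonnegative.

We reduce from the following NP-complete problem [15].

**Problem 2** (*Partition*). Given nonnegative integers $c_1,\dots,c_N$, decide whether $\sum_i\delta_ic_i=0$ for some $\delta\in\{-1,1\}^N$.

## 3. Loss of hidden convexity

Consider an interval divided into arcs, each with its own function $p$ and constraint (3). The function $p$ may jump between arcs, while $\omega\in C^{1,1}$. Let $(A,B)$ be the continuous solution of

$$A'=3\frac{p'}{p}A-B,\qquad B'=\frac{3A}{p}-1 \tag{4}$$

that vanishes at the left end, and put $\lambda=A/p$. Differentiation gives

$$(A\omega'+B\omega)'=\lambda L\omega-\omega. \tag{5}$$

Suppose that $A$ and $B$ also vanish at the right end. Write $L\omega=2g(\omega)-ph$, so that $h$ measures the slack in (3). Since $w^{-1/2}-1=g(\omega)-\omega/2$, integration of (5) yields

$$\int (w^{-1/2}-1)=\int(1-\lambda)\,g(\omega)+\frac12\int Ah. \tag{6}$$

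The left side is the time lost with respect to the reference motion. If $0\le\lambda\le1$, it is nonnegative for every feasible $\omega$, and the reference motion is optimal. This is the mechanism behind the relaxations in [9,10]. We shall make $\lambda$ large exactly where a solution of $L\omega=0$ has its peaks.

A *cell* is the interval $[0,63]$, divided into two *lenses* $[19,19+\sigma]$ and $[40,40+\sigma]$ and three remaining arcs, called *drifts*. Here $\sigma>0$ is small.

On the drifts, $p=x'$, where $x$ is a $C^2$ function with $x'''=1$ on the drifts and $x'''=0$ on the lenses. It is specified by two small numbers, $e_1=1/x'(0)>0$ and $e_2=x''(0)/x'(0)$.

On a lens starting at $\bar s$, $p$ will be the derivative of the other coordinate. It is specified by two numbers $a,b>0$:

$$p(\bar s+\sigma\tau)=\sigma P(\tau),\qquad P(\tau)=a+(b-a)\tau+\tfrac12\sigma\tau(\tau-1),\qquad 0\le\tau\le1. \tag{7}$$

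Thus $p''=1$ on every arc. It is convenient to replace $(a,b)$ with

$$\gamma=a^3/b^3,\qquad k=(a^2+ab+b^2)/b^3 .$$

This is a diffeomorphism of the positive quadrant, and $b-a=(1-\gamma)/k$.

The limit $\sigma=e_1=e_2=0$ is called the *ideal cell*. On its drifts, $L\omega=0$ and (4) become $\omega''=0$, $A''=1$ and $B=-A'$, and $\lambda=0$. On a lens, $\omega$ is constant and

$$\frac{d}{d\tau}(P^3\omega')=-3P^2\omega,\qquad \frac{d}{d\tau}\frac{A}{P^3}=0,\qquad \frac{dB}{d\tau}=\frac{3A}{P}.$$

Hence the values before and after a lens are related by

$$\omega'_+=\gamma\omega'_--k\omega,\qquad A_+=A_-/\gamma,\qquad B_+=B_-+kA_+, \tag{8}$$

and the lens contributes $kA_+/3$ to $\int\lambda$.

Let $\varphi$ and $\psi$ solve $L\omega=0$ with $(\varphi,\varphi')=(1,0)$ and $(\psi,\psi')=(0,11/19)$ at $s=0$. Choose

$$(\gamma_1,k_1)=\Big(\frac{361}{473},\frac{62}{473}\Big),\qquad(\gamma_2,k_2)=\Big(\frac{410}{529},\frac{64}{529}\Big). \tag{9}$$

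By (8), in the ideal cell $\psi$ is piecewise linear, with values $0,\ 11,\ -10,\ 0$ at $s=0,\ 19,\ 40,\ 63$. In particular,

$$\psi(s^\pm)=\pm1\qquad\text{at}\qquad s^+=19/11,\quad s^-=607/10 .$$

Moreover $\varphi(63)=779/989$. On the three drifts, $A$ equals respectively

$$\tfrac12s^2,\qquad \tfrac12\big((s-31)^2+329\big),\qquad\tfrac12(63-s)^2 .$$

So $A(63)=B(63)=0$, and the two values of $kA_+$ are $31$ and $32$. Therefore

$$\int(1-\lambda)\psi^2=\frac{30\cdot11^2+33\cdot10^2}{3}-\frac{31\cdot11^2+32\cdot10^2}{3}=-7. \tag{10}$$

By (6), a profile close to $z\psi$ that keeps (3) active gains the time $\frac{21}{8}z^2$ to second order, for either sign of $z$. Since $\psi$ vanishes at both ends, the choice of $z$ does not affect the speed outside the cell. The next result shows that actual cells can be tuned to behave in the same way, except for a small prescribed influence $\theta$ of $z$ on the exit speed. Put $d(s)=\min\{s,63-s\}$.

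**Proposition 1.** *Let $\sigma,e_1>0$, and let $\nu=\sigma+e_1+|e_2|+|\theta|$ be smaller than a suitable absolute constant. There are lens parameters within $C\nu$ of* (9) *such that:*

(i) *$A(63)=B(63)=0$, $\ A\ge d^2/10$, $\ \int\lambda\le C$, and $\int(1+|p'|)/p\le C$;*

(ii) *$\mu:=\varphi(63)\in[1/2,1]$ and $\psi(63)=\mu\theta$;*

(iii) *$|\psi(s^\pm)\mp1|\le C\nu$ and $\big|\int(1-\lambda)\psi^2+7\big|\le C\nu$.*

*The parameters and $\mu$ are $C$-Lipschitz in $\theta$. For rational data they can be computed to any number of bits, in time polynomial in that number and in the length of the data.*

**Proof.** See Section 7.1.

## 4. The reduction

Given an instance of Problem 2, put $\Lambda=2^N(1+\sum_ic_i)$. Let $\sigma$ be the largest power of $1/16$ not exceeding $\Lambda^{-c_0}$, where $c_0$ is a sufficiently large absolute integer. Define

$$R=\sigma^{-1},\qquad\zeta=\sigma^{24},\qquad\eta=\sigma^{27},\qquad\rho=\sigma^{60}.$$

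From now on, the constant implied by $O(\cdot)$ is at most $\Lambda^{C}$, with $C$ independent of $c_0$. Hence every quantity of size $O(\sigma^{1/4})$ is as small as we need.

We use two elementary pieces. A *connector* on an interval of length $l$ is the $C^1$ function, quadratic on each half, with prescribed end values $f_0,f_1$ and end slopes $f_0',f_1'$. Its second derivatives on the two halves are

$$\frac{4(f_1-f_0)}{l^2}-\frac{3f_0'+f_1'}{l},\qquad-\frac{4(f_1-f_0)}{l^2}+\frac{f_0'+3f_1'}{l}. \tag{11}$$

A *spike of strength $\kappa$* starts with $y'=y''=0$ and has $y'''=\kappa,-\kappa,-\kappa,\kappa$ on four consecutive intervals of length $\rho$. It ends with $y'=y''=0$. It will act as a speed limit at its starting point.

**Algorithm 1: Construction of the path and the deadline**

1. *Layout.* Divide an interval $[0,S]$ into $N$ cells and $N+1$ *gaps*, alternately, beginning and ending with a gap. All gaps have length $\zeta$, except the last, whose length lies in $[\zeta,2\zeta]$. Positions inside a cell are given in its own coordinate, from $0$ to $63$.

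2. *First coordinate.* Let $x=(s+R)^3/6$ on $[-R,0]$. Continue it as a $C^2$ function, with $x'''=1$ on drifts and $x'''=0$ on lenses and gaps. Choose the length of the last gap so that $x'(S)+x''(S)^2/2=U^2$, with $U$ a positive dyadic number of $O(\log R)$ bits. This is possible because the left side is affine in that length, with slope $R+O(1)$. Put $S_1=S+x''(S)+U$ and $S_2=S_1+U$. Let $x'''=-1$ on $[S,S_1]$ and $x'''=1$ on $[S_1,S_2]$. Then $x'=(S_2-s)^2/2$ on the last interval.

3. *Tuning.* For $i=1,\dots,N$, apply Proposition 1 to cell $i$ with
$$\theta_i=\sigma^4c_i\pi_i,\qquad \pi_i:=\mu_1\cdots\mu_{i-1}. \tag{12}$$
Here $\nu=O(\sigma)$. Compute rational approximations of the lens parameters $a,b$ with error at most $\rho$.

4. *Second coordinate.* On each lens define $y'$ by (7), using the rational parameters. Let $y'=0$ outside the intervals $[6,53]$ of the cells. On $[6,19]$, $[19+\sigma,40]$ and $[40+\sigma,53]$ let $y'$ be the connector that makes $y$ of class $C^2$. Put $y(-R)=0$.

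5. *Speed limits.* Insert spikes of strength $1-\frac32\eta$ at the points $s^+$ and $s^-$ of every cell. Insert spikes of strength $1$ at $S$ and $S_1$.

6. *Deadline.* With $T_0=R+S_2$, output $q=(x,y)$ and
$$T^\circ=T_0-\tfrac{21}{8}N\eta^2+\sigma^{1/4}\eta^2. \tag{13}$$

The spline has $O(N)$ pieces and is computed in polynomial time. In Step 3, errors grow by at most a constant factor per cell, so $O(N+\log R)$ bits of working precision suffice. The reference motion takes the time $T_0=4R+O(1)$.

At the ends of the two lenses, $y'=O(\sigma)$, and $y''$ is within $O(\sigma)$ of $56/31$ and $119/64$, respectively. By (11),

$$|y'''|\le\tfrac12\quad\text{outside the lenses and the spikes.} \tag{14}$$

**Remark 1.** We have $x'>0$ on $(-R,S_2)$, so the curve is the graph of a function of $x$. The derivative $q'$ vanishes only at the two endpoints, which lie on the straight segments $q([-R,0])$ and $q([S_1+1,S_2])$. To meet the requirement $q'\neq0$, reparametrize each segment, going outward, by a cubic piece of unit length that brings $x''$ to zero, followed by a linear piece. This does not change the curve. The proofs use the parameter of Algorithm 1.

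The main results hold for every fixed choice of the bounds in (1).

**Theorem 1.** *It is NP-hard to decide, given a spline $q$ and a rational deadline, whether Problem 1 has a feasible solution whose duration does not exceed the deadline.*

**Theorem 2.** *Let $\ell$ be the length of the binary description of $q$.*

(i) *Unless $\mathrm P=\mathrm{NP}$, the value $T^*(q)$ cannot be computed with relative error $\varepsilon$ in time polynomial in $\ell$ and $\log(1/\varepsilon)$.*

(ii) *Under the Exponential Time Hypothesis, there is $c>0$ such that it cannot be so computed in time $\varepsilon^{-c}$ times a polynomial in $\ell$.*

(iii) *Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves all true inequalities $T^*(q)\ge T$ with $T$ rational.*

**Theorem 3.** *For every $N$ there are a spline with $O(N)$ pieces and a deadline such that the speed profiles of the feasible motions meeting the deadline form at least $2^N$ connected components, in the topology of pointwise convergence.*

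**Proofs of the results.** The theorems follow from Propositions 3 and 6, as shown in Section 7.4.

Theorem 3 needs no complexity assumption. The sublevel sets of a convex problem are connected, so no continuous change of variables can make Problem 1 convex. Theorem 2 also covers relaxations that are exact only at the optimum: unless $\mathrm P=\mathrm{NP}$, no such relaxation can be both built and solved to high precision in polynomial time for all paths.

## 5. Examples

**Example 1.** The gain of time in the ideal cell can be checked without (6). If (3) holds with equality, a lens acts by

$$\omega'_+=\gamma\omega'_--k\omega+\tfrac23k\,g(\omega).$$

Start with $\omega=0$ and $\omega'=11z/19$. To second order, the lenses add the slopes $121k_1z^2/4$ and $100k_2z^2/4$ to those of $z\psi$. A unit slope added after the first lens changes $\int\omega$ by $473/2$. After the second lens, the change is $529/2$. Since $\int\psi=0$ and $\int\psi^2=2310$, the travel time changes by

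$$-\frac12\cdot\frac{31\cdot121+32\cdot100}{4}\,z^2+\frac38\cdot2310\,z^2=-\frac{21}{8}z^2,$$

in agreement with (10).

**Example 2.** For $c=(1,2,3)$, the signs $(1,1,-1)$ give a motion of duration $T_0-\frac{63}{8}\eta^2+O(\sigma^{1/2}\eta^2)$, which meets the deadline. For $c=(1,1,1)$, the maximum of $\sum z_i^2$ subject to $|z_i|\le\eta$ and $\sum z_i=0$ is $2\eta^2$. By Proposition 6, every motion then takes at least $T_0-\frac{42}{8}\eta^2-O(\sigma\eta^2)$ and misses the deadline.

## 6. Conclusions

The tractability found in [1] for velocity and acceleration bounds does not extend to jerk bounds on two axes. This holds for every fixed choice of the bounds, and it is not an effect of discretization. It also holds for any larger number of axes, since the others can be left at rest.

The hard instances need exponentially small relative accuracy. Our results therefore give no obstruction to approximation schemes that are polynomial in $1/\varepsilon$, or to the practical success of methods such as [8,10]. They do not cover a bound on the Euclidean norm of the jerk, nor the single longitudinal constraint of [9]. We do not claim that the decision problem belongs to NP.

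## 7. Proofs

### 7.1. Properties of a cell

**Proof of Proposition 1.** Rescale each of the five arcs to $[0,1]$. Then (4), and $L\omega=0$ written as a system for $(\omega,\omega')$, have coefficients that are constant multiples of $l$, $lp'/p$ and $l/p$, where $l$ is the length of the arc.

On a lens these three quantities are $\sigma$, $P_\tau/P$ and $1/P$. On a drift, $p=(1+e_2s+e_1Q)/e_1$, with $Q$ a polynomial in $s$ and $\sigma$. All coefficients are therefore analytic in the parameters near the ideal cell, including at $\sigma=e_1=e_2=0$. So are the rescaled solutions and the integrals in (iii).

Keep $\gamma_1$ fixed and consider

$$\Phi(k_1,\gamma_2,k_2)=\big(A(63),\ B(63),\ \psi(63)-\theta\varphi(63)\big).$$

It vanishes at the ideal cell with $\theta=0$. We claim that its Jacobian matrix $D$ at that point is nonsingular. Take a variation in the kernel of $D$. By (5),

$$\int\psi=-A(63)\psi'(63)-B(63)\psi(63),$$

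so $\int\psi$ is stationary. In the ideal cell $\psi$ is piecewise linear, $\psi(0)$ and $\psi(19)$ are fixed, and $\psi(63)$ is stationary. Hence $\psi(40)$ is stationary. Since

$$\psi(40)=11+21\big(\tfrac{11}{19}\gamma_1-11k_1\big),$$

the variation of $k_1$ is zero. Thus $A_-$ and $B_-$ at the second lens are stationary. So are $A_+$ and $B_+$, which are determined by $A(63)$ and $B(63)$. By (8), the variations of $\gamma_2$ and $k_2$ vanish. This proves the claim.

The implicit function theorem gives a zero of $\Phi$ within $C\nu$ of (9), depending analytically on the data. Statements (ii) and (iii), the Lipschitz dependence and the integral bounds in (i) follow.

On the two outer drifts, integration of (4) from the zero data at the adjacent end of the cell gives $|A-d^2/2|\le C\nu d^2$. Elsewhere $A\ge329/2-C\nu>(63/2)^2/10$. This proves (i).

It remains to compute the zero. On each arc $L(\xi')=(p\xi)'''$ for any function $\xi$. So the solutions of $L\omega=0$ are the functions $(Q/p)'$ with $Q$ quadratic. Also, (4) gives $p\lambda''-p'\lambda'+\lambda=1$, and differentiation shows that $\lambda$ is quadratic. Hence $\Phi$ is a fixed rational function of the data and of the lens parameters $a,b$, which are obtained from $\gamma,k$ by a cube root. For small $\nu$, the map $v\mapsto v-D^{-1}\Phi(v)$ is a contraction of ratio $1/2$ on a fixed ball. Iterating it with rounding proves the last statement. ∎

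In what follows, $p$, $L$, $A$, $\lambda$, $\varphi$ and $\psi$ refer to the exactly tuned cell under consideration. On a lens, the actual $y'$ and $y''$ differ from $p$ and $p'$ by $O(\rho)$.

**Proposition 2.** *On a tuned cell, $\varphi$, $\psi$ and their derivatives are bounded by $C$. Let $\omega\in C^{1,1}$ satisfy $L\omega=pf$, and let $J$ solve $LJ=0$.*

(i) *If $\omega$ and $J$ have the same value and slope at $0$, then $|\omega-J|+|\omega'-J'|\le C\int_0^s|f|$ at every $s$.*

(ii) *If they have the same value and slope at $63/2$, then $|\omega-J|\le C\int d\,|f|$ on the whole cell.*

**Proof.** Let $G(\cdot,t)$ solve $L\omega=0$ with value $0$ and slope $1$ at $t$. By Proposition 1(i) and Gronwall's inequality, $\varphi$, $\psi$, $G$ and their $s$-derivatives are bounded by $C$. If the data agree at $\bar s$, then

$$\omega(s)-J(s)=\int_{\bar s}^sG(s,t)f(t)\,dt.$$

This gives (i). For (ii), note that $|G(s,t)|\le C|s-t|\le Cd(t)$ whenever $t$ lies between $63/2$ and $s$. ∎

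### 7.2. From a partition to a motion

Write $s_i^\pm$ for the points $s^\pm$ of cell $i$.

**Proposition 3.** *If $\delta\in\{-1,1\}^N$ and $\sum_i\delta_ic_i=0$, there is a feasible motion of duration*

$$T_0-\tfrac{21}{8}N\eta^2+O(\sigma^{1/2}\eta^2)$$

*with $\delta_i\,\omega(s_i^+)>0$ for all $i$.*

**Proof.** Put $z_i=\delta_i\eta(1-\sigma^{1/2})$ and $u_1=0$. On cell $i$, solve $L\omega=2g(\omega)$ with initial value $u_i$ and initial slope $11z_i/19$. Call the final value $u_{i+1}$.

As long as $|u_i|\le\eta$, Proposition 2(i) and the bound $\int1/p\le C$ show that the solution exists on the whole cell, with

$$\omega=u_i\varphi+z_i\psi+O(\eta^2),\qquad\omega'=O(\eta).$$

Hence $u_{i+1}=\mu_i(u_i+\theta_iz_i)+O(\eta^2)$. By (12),

$$\frac{u_{i+1}}{\pi_{i+1}}=\frac{u_i}{\pi_i}+\sigma^4c_iz_i+O(\eta^2).$$

By induction, $u_i=O(\sigma^4\eta)$ for all $i$, so the condition $|u_i|\le\eta$ persists. Since $\sum c_iz_i=0$, we also have $u_{N+1}=O(\eta^2)$.

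Let $\omega=0$ outside $[0,S]$, and fill the gaps with connectors. The two end values on a gap are equal, except on the last gap, where they differ by $O(\eta^2)$. By (11), on the gaps

$$\omega''=O(\eta/\zeta+\eta^2/\zeta^2)=O(\sigma^3),\qquad \omega'=O(\eta),\qquad\omega=O(\sigma^4\eta).$$

On the cells, the differential equation gives $\omega''=O(\eta/\sigma)$. The profile is of class $C^{1,1}$. It defines a motion that starts and ends at rest, because $q'$ and $q''$ vanish at $-R$ and $S_2$.

We check the jerks by (2), using $x'=O(\sigma^{-2})$ and $x''=O(\sigma^{-1})$ on $[0,S]$.

- On the drifts $\dddot X=1$, and outside $[0,S]$ we have $|\dddot X|=1$. On lenses and gaps $\dddot X=O(\sigma)$.
- On the lenses $\dddot Y=1+O(\rho)$. Outside lenses and spikes, $|\dddot Y|\le\frac12+O(\sigma)$ by (14).
- On a spike of strength $\kappa$, we have $|\dddot Y|=\kappa w^{3/2}+O(\rho)$. On the spikes at $S$ and $S_1$, $\kappa=w=1$. On the other spikes, $\omega\le\eta(1-\sigma^{1/2})+O(\sigma\eta)\le\eta$, and $(1-\frac32\eta)(1+\eta)^{3/2}\le1$.

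Slowing the whole motion by a factor $1+O(\rho)$ therefore makes it feasible. This costs $O(\rho R)=O(\sigma^{59})$ in time and does not change the sign of $\omega(s_i^+)$.

By (6) and Proposition 1(iii), cell $i$ contributes $-\frac{21}{8}z_i^2+O(\sigma\eta^2)$ to $T-T_0$. The gaps contribute $O(\zeta\sigma^4\eta)=O(\sigma\eta^2)$. ∎

### 7.3. From a motion to a partition

Consider any feasible motion. On $(-R,S_2)$ we have $s(t)=x^{-1}(X(t))$. The function $w=\dot s^2$ is a well-defined continuous function of $s$, equal to zero wherever the motion pauses.

**Proposition 4.** *Every feasible motion satisfies $\omega\le0$ on $(-R,0]\cup[S,S_2)$, and $\omega(s_i^\pm)\le\eta+O(\eta^2)$ for all $i$.*

**Proof.** Suppose that the motion reaches the start of a spike of strength $\kappa$ at time $\bar t$, with squared speed $w$. As $t\downarrow0$,

$$Y(\bar t+t)-Y(\bar t)=\tfrac16\kappa w^{3/2}t^3+o(t^3).$$

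The jerk bound gives $\kappa w^{3/2}\le1$. This proves the bound at $s_i^\pm$, and also $\omega\le0$ at $S$ and $S_1$.

On any maximal time interval where $\ddot X>0$, the function $\ddot X^2-2\dot X$ is nonincreasing and starts from a nonpositive value. Hence $\ddot X\le(2\dot X)^{1/2}$ at all times. Thus

$$\frac{d}{dt}\dot X^{3/2}\le\frac{3}{\sqrt2}\dot X,\qquad\text{and so}\qquad \dot X^3\le\tfrac92X^2 .$$

The reference motion attains equality on $[-R,0]$, so $\omega\le0$ there. Time reversal gives the same conclusion on $[S_1,S_2)$.

On $[S,S_1]$, regard $W=\dot X^2$ as a function of $X$, and let $W_0$ be the corresponding function of the reference motion. Where $W>0$,

$$\frac{d^2W}{dX^2}=\frac{2\dddot X}{\sqrt W}\ge-\frac{2}{\sqrt W},$$

with equality for $W_0$. So $W-W_0$ is convex on every interval where it is positive. It is nonpositive at both ends, and hence everywhere. ∎

Put $I=[-1,S+1]$. By Proposition 4, a feasible motion spends at least as much time outside $I$ as the reference motion does.

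**Proposition 5.** *If $T\le T_0$, then $\omega\in C^{1,1}(I)$, and $\omega$, $\omega'$ and $\omega''$ are $O(\sigma)$ on $I$.*

**Proof.** The motion crosses $I$ in a time of at most $S+2=O(1)$. On $I$ we have $x'=R^2/2+O(R)$ and $x''=O(R)$.

Since $|\dddot X|\le1$, during the crossing $\dot X$ is within $O(1)$ of its affine interpolant in time. By Proposition 4, both end values are at most $R^2/2+O(R)$. The time average of $\dot X$ is at least $R^2/2-O(R)$. Hence both end values equal $R^2/2+O(R)$, and so does $\dot X$ throughout.

It follows that $\omega=O(\sigma)$, that $\omega\in C^{1,1}(I)$, and that the crossing lasts at least one unit of time. The mean value theorem and the jerk bound then give $\ddot X=O(R)$. From $\ddot X=x''w+\frac12x'\omega'$ we get $\omega'=O(\sigma)$. Finally, (2) gives $\omega''=O(\sigma^2)$. ∎

**Proposition 6.** *For every feasible motion with $T\le T_0$ there are numbers $z_1,\dots,z_N$ such that*

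$$|z_i|\le\eta+O(\sigma\eta),\qquad\sum_ic_iz_i=O(\sigma\eta),\qquad\omega(s_i^+)=z_i+O(\sigma\eta),$$

*and*

$$T\ge T_0-\tfrac{21}{8}\sum_iz_i^2-O(\sigma\eta^2).$$

**Proof.** Put

$$M=\max\Big\{\zeta,\ \max_{[0,S]}|\omega|\Big\},\qquad E=M^{4/3}.$$

By Proposition 5, $M=O(\sigma)$ and $|\omega''|\le1$ on $I$.

*Step 1: the slack is small.* On a cell, let $j$ be $\dddot X$ on the drifts and $\dddot Y$ on the lenses, and put

$$h=\frac{2(1-j)}{p\sqrt w}\ge0.$$

By (2) and Proposition 5,

$$L\omega=2g(\omega)-ph+O(\rho), \tag{15}$$

where the last term comes from the rounding of the lenses. On the drifts $h\le1$, because $j\ge-1$ and $p\ge R^2/2$.

On $I\setminus[0,S]$ we have $\omega\le0$, and so $w^{-1/2}-1\ge|\omega|/2$. Summing (6) over the cells gives

$$0\ge T-T_0\ge\frac12\int_{I\setminus[0,S]}|\omega|+\int_{\rm cells}\Big((1-\lambda)g(\omega)+\frac12Ah\Big)+\int_{\rm gaps}(w^{-1/2}-1)-O(\rho). \tag{16}$$

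The term containing $g$ is $O(M^2)$. The gap term is $O(\zeta M)$, and $\rho\le M^2$. Since $A\ge d^2/10$, we conclude that

$$\int_{I\setminus[0,S]}|\omega|+\int_{\rm cells}d^2h=O(M^2). \tag{17}$$

*Step 2: the profile is close to a solution of $L\omega=0$ on each cell.* Split a cell into the parts $d\le M^{2/3}$ and $d>M^{2/3}$. Using $h\le1$ on the first part and (17) on the second, we obtain

$$\int d\,h\le M^{4/3}+M^{-2/3}\int d^2h=O(E).$$

By (15) and Proposition 2(ii), there are numbers $u_i,z_i$ such that

$$\omega=u_i\varphi+z_i\psi+O(E)\quad\text{on cell }i. \tag{18}$$

*Step 3: the cells are linked.* The function $f=-\omega$ is nonnegative on $[-1,0]$ and has $|f''|\le1$. For $0\le t\le1/2$, therefore,

$$f(0)\le2f(-t)-f(-2t)+t^2\le 2f(-t)+t^2.$$

Averaging over $t\in[0,M^{2/3}]$ and using (17) gives $\omega(0)=O(E)$. In the same way, $\omega(S)=O(E)$.

The bounds $|\omega|\le M$ and $|\omega''|\le1$ imply $\omega'=O(M^{1/2})$ on $[0,S]$. So $\omega$ varies by $O(\zeta M^{1/2})=O(E)$ on each gap.

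Put $u_{N+1}=0$. Evaluating (18) at the ends of the cells gives $u_1=O(E)$ and $u_{i+1}=\mu_i(u_i+\theta_iz_i)+O(E)$ for $i=1,\dots,N$. By (12), and since $2^{-N}\le\pi_i\le1$,

$$\frac{u_i}{\pi_i}=\sigma^4\sum_{m<i}c_mz_m+O(E),\qquad i=1,\dots,N+1. \tag{19}$$

*Step 4: the amplitudes are bounded.* Let $Z=\max_i|z_i|$. By (19), $u_i=O(\sigma^4Z+E)$. Evaluate (18) at $s_i^\pm$, and use Propositions 1(iii) and 4. This gives $Z\le\eta+O(\eta^2+\sigma Z+E)$, and hence

$$Z\le\eta+O(\sigma\eta+E).$$

Since $\eta\le\sigma^3M$ and $E=O(\sigma^{1/3}M)$, it follows that

$$\max_{[0,S]}|\omega|=O(\eta+E)=O(\sigma^{1/3}M)<M .$$

By the definition of $M$, this forces $M=\zeta$. Thus $E=\sigma^{32}=\sigma^5\eta$.

We now have $Z\le\eta+O(\sigma\eta)$ and $u_i=O(\sigma^4\eta)$. The case $i=N+1$ of (19) gives $\sum c_iz_i=O(\sigma\eta)$. On cell $i$ we have $\omega=z_i\psi+O(\sigma^4\eta)$. This gives the value at $s_i^+$ and, by Proposition 1(iii),

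$$\int(1-\lambda)g(\omega)=-\tfrac{21}{8}z_i^2+O(\sigma\eta^2).$$

On the gaps $\omega=O(\sigma^4\eta)$, so they contribute $O(\zeta\sigma^4\eta)=O(\sigma\eta^2)$ to (16). Dropping the nonnegative terms in (16) completes the proof. ∎

### 7.4. Proofs of Theorems 1–3

We begin with the unit problem. If the instance of Problem 2 has a solution, Proposition 3 and (13) give

$$T^*(q)\le T^\circ-\tfrac12\sigma^{1/4}\eta^2. \tag{20}$$

Conversely, suppose that a feasible motion has $T\le T^\circ$. Since $T^\circ<T_0$, Proposition 6 applies and gives

$$\sum_i(\eta^2-z_i^2)\le O(\sigma^{1/4}\eta^2).$$

Every term is at least $-O(\sigma\eta^2)$. Hence $z_i=\delta_i\eta+O(\sigma^{1/4}\eta)$ for some signs $\delta_i$, and

$$\sum_i\delta_ic_i=O(\sigma^{1/4}),\qquad\delta_i\,\omega(s_i^+)\ge\eta/2. \tag{21}$$

The sum is an integer, so it is zero. Thus the deadline can be met if and only if the instance has a solution.

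For general bounds, replace the path by $(\chi^3\alpha_3x,\ \chi^3\beta_3y)$ and the deadline by $\chi T^\circ$, where $\chi>0$. Rescaling time by $\chi$ puts the motions that satisfy the new jerk bounds in bijection with the feasible motions of the unit problem. A motion from rest with jerk at most $\alpha_3$ and duration at most $\chi T^\circ$ has

$$|\ddot X|\le\alpha_3\chi T^\circ,\qquad|\dot X|\le\tfrac12\alpha_3(\chi T^\circ)^2,$$

and similarly for $Y$. Since $T^\circ\le5/\sigma$, we may take $\chi$ to be a small fixed rational multiple of $\sigma$. The velocity and acceleration bounds then hold automatically for all such motions. This proves Theorem 1.

By (20), a value of $T^*$ with relative error $\varepsilon=\sigma^{57}$ decides the instance, and $\log(1/\varepsilon)\le C\log\Lambda$. This proves Theorem 2(i).

For (ii), the Exponential Time Hypothesis and the sparsification lemma [16] give a constant $c'>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{c'm})$. The standard reduction to Subset Sum [17], followed by the one from Subset Sum to Partition, produces at most $Cm$ integers of at most $Cm$ bits. Hence $\ell$ is polynomial in $m$ and $1/\varepsilon\le2^{Cm}$. Any $c<c'/C$ has the stated property.

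For (iii), the inequality $T^*(q)\ge\chi T^\circ$ holds for the rescaled path exactly when the instance has no solution. Certificates for it would place a coNP-complete problem in NP.

Finally, take $c_1=\dots=c_N=0$. By (21), no profile that meets the deadline has $\omega(s_i^+)=0$. The signs of these $N$ values are therefore constant on each connected component of the set of such profiles. By Proposition 3, all $2^N$ sign vectors occur. This proves Theorem 3. ∎

## References

[1] L. Consolini, M. Locatelli, A. Minari, A. Piazzi, An optimal complexity algorithm for minimum-time velocity planning, Systems Control Lett. 103 (2017) 50–57.

[2] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl, Time-optimal path tracking for robots: a convex optimization approach, IEEE Trans. Automat. Control 54 (2009) 2318–2327.

[3] L. Consolini, M. Locatelli, A. Minari, Á. Nagy, I. Vajk, A fast speed planning algorithm for robotic manipulators, arXiv:1802.03294, 2018.

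[4] H. Pham, Q.-C. Pham, A new approach to time-optimal path parameterization based on reachability analysis, IEEE Trans. Robot. 34 (2018) 645–659.

[5] D. Constantinescu, E.A. Croft, Smooth and time-optimal trajectory planning for industrial manipulators along specified paths, J. Robot. Syst. 17 (2000) 233–249.

[6] H. Pham, Q.-C. Pham, On the structure of the time-optimal path parameterization problem with third-order constraints, in: IEEE Int. Conf. on Robotics and Automation, 2017, arXiv:1609.05307.

[7] F. Debrouwere et al., Time-optimal path following for robots with convex–concave constraints using sequential convex programming, IEEE Trans. Robot. 29 (2013) 1485–1495.

[8] L. Consolini, M. Locatelli, A. Minari, A sequential algorithm for jerk limited speed planning, IEEE Trans. Autom. Sci. Eng., doi:10.1109/TASE.2021.3111758.

[9] L. Consolini, M. Locatelli, Is time-optimal speed planning under jerk constraints a convex problem?, Automatica 169 (2024) 111864.

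[10] Fast jerk-limited time-optimal path parameterization with global optimality certificates, arXiv:2612.21150, 2026.

[11] B. Donald, P. Xavier, J. Canny, J. Reif, Kinodynamic motion planning, J. ACM 40 (1993) 1048–1066.

[12] D. Kirkpatrick, I. Kostitsyna, V. Polishchuk, Hardness results for two-dimensional curvature-constrained motion planning, in: Canadian Conf. on Computational Geometry, 2011.

[13] S. Ardizzoni, L. Consolini, M. Laurini, M. Locatelli, Shortest path with acceleration constraints: complexity and approximation algorithms, Comput. Optim. Appl. 83 (2022) 555–592.

[14] S. Sahni, Computationally related problems, SIAM J. Comput. 3 (1974) 262–279.

[15] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[16] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

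[17] T.H. Cormen, C.E. Leiserson, R.L. Rivest, C. Stein, Introduction to Algorithms, third ed., MIT Press, 2009, Section 34.5.5.
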